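# THE CROSSING PROBABILITY OF ARBITRARY CONFIDENCE CONTOURS FOR A DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an i.i.d. sequence with continuous distribution function $F$, prescribe deterministic bounds on $F(X_{k:n})$ for every rank $k$ and every sample size $n$. The probability that some bound is violated is determined, up to absolute constant factors, by an explicit series in the individual violation probabilities. No monotonicity or smoothness is assumed. The result covers a single sample size as well as bands valid for all sample sizes at once. Convergence of the same series is necessary and sufficient for violations to cease almost surely. This yields upper class tests for the minimum attained level and for Eicker's studentized statistic with trimmed ends. We also construct one-sided, asymptotically elliptical contours whose coverage probability is exactly $\prod_{m\le n}m/(m+\theta)$, $0<\theta<1$.

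*AMS subject classifications.* Primary 62G15, 60F15; secondary 62G30, 62L12.

*Key words and phrases.* Confidence contours, local levels, boundary crossing, integral test, confidence sequences.

## 0. Introduction

Let $X_1,X_2,\dots$ be independent with continuous distribution function (df) $F$. Put $U_m:=F(X_m)$, and let $U_{k:n}$ be the $k$th smallest of $U_1,\dots,U_n$. A pair of *confidence contours* is a choice of constants in the assertion

$$a_{k,n}\le U_{k:n}\le b_{k,n}\qquad(1\le k\le n,\ n\ge1).\tag{0.1}$$

Its *level* is the probability that (0.1) fails. Every deterministic boundary for the empirical df can be put in this form. Taking $a_{k,n}=0$ and $b_{k,n}=1$ removes a constraint, so a fixed sample size is a special case.

Eicker [9] and Jaeschke [15] found the limiting level of the elliptical contours that come from standardizing the empirical process. Eicker also raised three further matters: the probabilities of general contours, the existence of a "uniformly good" weight function, and the connection with strong laws. We treat all three by one inequality, which determines the level of every pair of contours up to an absolute factor.

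For fixed $n$, a given level can be computed recursively (see [20]). Analytic results concern particular families, such as those of Berk and Jones [2] and Dümbgen and Wellner [8], or convex boundaries (Li and Siegmund [19]). Gontscharuk, Landwehr and Finner [12] describe a band by its *local levels*, the failure probabilities of the single inequalities in (0.1). Theorem 1 converts local levels into the overall level. Bands valid for all $n$ are constructed in [13], [14] and [27], and the last of these also studies optimal leading constants. Our criterion is sharp up to a bounded factor in the local levels.

The known strong laws treat one regime at a time. There are series tests for one point of the df (Erdős [10]), for the Kolmogorov statistic (Chung [4]), and for a fixed extreme rank (Kiefer [17], Robbins and Siegmund [23], Frankel [11]). Csáki [5] studies the standardized process, and [25] gives a general account. The series tests assume monotonicity or other regularity. Such assumptions were weakened by Klass [18] for the sample extreme, and Weber [26] treated the iterated logarithm along arbitrary subsequences.

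The closest general result is that of Benjamini, Pemantle and Peres [1], who estimate any hitting probability of a Markov chain within a factor two by a capacity. That capacity is a variational problem, whereas our formula only requires counting. We know of no earlier explicit criterion that covers all ranks and all sample sizes.

The proof follows the classical plan of a maximal inequality on blocks and a second moment bound across blocks. The work lies in finding the right blocks and in making both bounds uniform through the Gaussian range and the two different Poisson ranges. The absolute constant is not evaluated, so Theorem 1 does not contain limit laws such as Eicker's. For one family of elliptical type, Theorem 3 gives the exact probability.

## 1. Results

We index order statistics by $z=(i,j)\in\mathbb N^2$, where $\mathbb N=\{1,2,\dots\}$. Put $n=i+j-1$ and $U_z:=U_{i:n}$. Thus $i$ and $j$ are the ranks from below and from above, and $U_z$ has the Beta$(i,j)$ law. For constants $a_z,b_z\in[0,1]$ let

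$$\alpha:=P(U_z<a_z\text{ or }U_z>b_z\text{ for some }z),$$

$$p_{(i,j)}:=P(U_{(i,j)}<a_{(i,j)}),\qquad q_{(j,i)}:=P(U_{(i,j)}>b_{(i,j)}).$$

The indices of $q$ are reversed to match the reflection $U\mapsto1-U$.

For $r\in\mathbb N$ define

$$\varphi_r(x):=x\quad(x\le r),\qquad \varphi_r(x):=r+r\log(x/r)\quad(x>r).$$

The *cells of order* $L\in\mathbb N$ are the nonempty fibres of the map

$$(i,j)\mapsto\big(\lfloor\varphi_L(i)\rfloor,\ \lfloor\varphi_{i\wedge L}(j)\rfloor\big).\tag{1.1}$$

Where $i,j\ge L$, they are squares of side $1/L$ in the coordinates $(\log i,\log j)$. Let $M_L(p)$ be the number of cells of order $L$ that contain some $z$ with $p_z\ge e^{-L}$. Put

$$\Psi(p):=\sum_{L\ge1}e^{-L}M_L(p),\qquad \Psi:=\Psi(p)+\Psi(q).\tag{1.2}$$

**THEOREM 1.** *There is an absolute constant $C$ such that, for all arrays $(a_z)$ and $(b_z)$,*

$$\frac{\Psi}{C+\Psi}\le\alpha\le C\Psi .\tag{1.3}$$

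*The left side is read as $1$ if $\Psi=\infty$.*

In particular, $\alpha$ lies within absolute factors of $\min(1,\Psi)$.

**THEOREM 2.** *For all arrays $(a_z)$ and $(b_z)$, the probability that (0.1) fails for infinitely many $n$ is $0$ if $\Psi<\infty$ and $1$ if $\Psi=\infty$.*

In the corollaries we take $b_z\equiv1$; upper contours follow by reflection. For $p_z>0$ let $L_z$ be the least $L\in\mathbb N$ with $p_z\ge e^{-L}$. Terms with $p_z=0$ are omitted from sums. Put

$$\omega(z,L):=\frac{(i\wedge L)(i\wedge j\wedge L)}{ij},\qquad \omega_0(z,L):=\frac{i\wedge j\wedge L}{i\wedge j}.$$

The first corollary shows how Bonferroni's sum must be weighted. Like Kraft's inequality for code lengths, it is a budget that every contour obeys.

**COROLLARY 1.** *Let $\Sigma:=\sum_zp_z\,\omega(z,L_z)$ and $\Sigma_n:=\sum_{i+j=n+1}p_z\,\omega_0(z,L_z)$. With an absolute constant $C$, every lower contour of level $\alpha<1$ satisfies*

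$$\Sigma\le\frac{C\alpha}{1-\alpha},\qquad \Sigma_n\le\frac{C\alpha}{1-\alpha}.\tag{1.4}$$

*Conversely, let $K\ge1$.*

(a) *If $p_{z'}\ge p_z/K$ whenever $z'$ and $z$ share a cell of order $L_z$, then $\alpha\le CK\Sigma$.*

(b) *Suppose only the sample size $n$ is constrained, and $p_{z'}\ge p_z/K$ whenever $z,z'$ belong to that sample size and $|i'-i|\le(i\wedge j)/(2L_z)$. Then $\alpha\le CK\Sigma_n$.*

**REMARK 1.** The weights reproduce the classical series. For fixed $k$, the event $U_{k:n}<a_n\le1/n$ has probability of order $(na_n)^k$ and weight of order $1/n$. This gives Kiefer's series $\sum n^{k-1}a_n^k$. The event $nU_{k:n}>c_n$, with $1\le c_n\le\sqrt n$, has probability of order $c_n^{k-1}e^{-c_n}$ and, after reflection, weight of order $c_n/n$. This gives the series $\sum c_n^ke^{-c_n}/n$ of [23] and [11].

For a band covering all ranks and sample sizes, put $s=3+\log n$ and $r=1+|\log(i/j)|$, and take

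$$p_z=\frac{\varepsilon}{s\,r\,(\log s)^{\beta}},\qquad 0<\varepsilon\le1,\ \beta\ge0.$$

Condition (a) holds, and $\Sigma$ converges together with $\int^\infty(\log s)^{3-\beta}\,ds/s$. If $\beta>4$, the level tends to $0$ with $\varepsilon$. If $\beta\le4$, it equals $1$ for every $\varepsilon$.

Next let $T_n$ be the minimum attained level of [2], that is, the least of the values $B_{k,n}(U_{k:n})$, where $B_{k,n}$ is the df of $U_{k:n}$. Eicker's statistic with trimmed ends is

$$\hat V_n^\circ:=\max_{\log n\le k\le n-\log n}\frac{k-nU_{k:n}}{\sqrt{k(n-k)/n}}.$$

**COROLLARY 2.** (a) *If $\pi_n\in(0,1]$ is nonincreasing, then $P(T_n<\pi_n\text{ i.o.})$ is $0$ or $1$ according as*

$$\sum_n\frac{\log n}{n}\,\pi_n\log^2(e/\pi_n)\tag{1.5}$$

*converges or diverges.*

(b) *If $c_n\ge2$ is nondecreasing, then $P(\hat V_n^\circ>c_n\text{ i.o.})$ is $0$ or $1$ according as*

$$\sum_n\frac{\log n}{n}\,c_n^3e^{-c_n^2/2}\tag{1.6}$$

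*converges or diverges.*

Thus $\hat V_n^\circ$ almost surely exceeds $(4\log\log n+\beta\log\log\log n)^{1/2}$ infinitely often if $\beta\le5$, and only finitely often if $\beta>5$.

Among contours valid for all $n$, none is uniformly good in the sense of having asymptotically largest local levels.

**COROLLARY 3.** *Given a lower contour of level $\alpha<1$ and $\varepsilon>0$, there is a lower contour of level at most $\alpha+\varepsilon$ whose local levels satisfy $p'_z=K_np_z$, with $1\le K_n\to\infty$.*

The last result is a counterpart for curved contours of the exact formulas for straight lines, such as that of Daniels [6].

**THEOREM 3.** *Let $0<\theta<1$ and $1\le k\le n$. The equation*

$$\int_0^\infty\Big\{1-\frac{(1+y/a)^k}{(1+y)^{n+1}}\Big\}\frac{dy}{y^{1+\theta}}=0\tag{1.7}$$

*has a unique root $a=a_{k,n}\in(0,1)$, and for every $n$*

$$P(U_{k:n}>a_{k,n},\ k=1,\dots,n)=\prod_{m=1}^n\frac m{m+\theta}.\tag{1.8}$$

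*For fixed $\theta$, as $k\wedge(n-k)\to\infty$,*

$$\frac{k-na_{k,n}}{\sqrt{k(n-k)/n}}\to c(\theta),\tag{1.9}$$

*where $c(\theta)>0$ is the unique root of $\int_0^\infty(1-e^{cs-s^2/2})s^{-1-\theta}ds=0$.*

As $\theta$ varies, (1.8) gives every level in $(0,n/(n+1))$.

## 2. Tools, proofs and remarks

The letters $c,C$ denote positive absolute constants, except where $c$ is a threshold. The symbols $\asymp$ and $O(\cdot)$ also refer to absolute constants. Besides Doob's $L^2$ inequality and standard facts on order statistics, we use one quoted result.

**THEOREM 2.1** (Jogdeo and Samuels [16]). *If $S$ is a sum of independent Bernoulli variables, then $P(S\ge\lfloor ES\rfloor)\ge\frac12$.*

*Geometry of the cells.* For $z,z'$ and $L$ put $\mu:=(i\vee i')\wedge L$ and

$$D_L(z,z'):=|\varphi_L(i)-\varphi_L(i')|+|\varphi_\mu(j)-\varphi_\mu(j')|,$$

$$d(z,z'):=|\log(i/i')|\vee|\log(j/j')|.$$

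Since $\varphi_r'(x)=(x\wedge r)/x$, we have $D_L\le2Ld$.

**LEMMA 2.1.** (i) *The set $\{z':D_L(z,z')\le R\}$ meets at most $(2R+2)^2$ cells of order $L$.*

(ii) *Let $L\le L'$. A cell of order $L$ meets at most $9(L'/L)^2$ cells of order $L'$. A cell of order $L'$ meets at most $4$ cells of order $L$.*

(iii) *On a cell, $i$ and $j$ vary by factors at most $e$. The cell of order $L$ containing $z$ has $\asymp1/\omega(z,L)$ points. At most $C/\omega_0(z,L)$ of them belong to any one sample size.*

PROOF. The first coordinate in (1.1) determines $i\wedge L$. Also $\varphi_r'\le\varphi_{r'}'\le(r'/r)\varphi_r'$ for $r\le r'$. To get (i) and (ii), count the possible first coordinates and then, for each of them, the possible second coordinates.

For (iii), note that a nonempty set $\{x\in\mathbb N:\lfloor\varphi_r(x)\rfloor=a\}$ is a singleton if $a<r$. Otherwise it consists of the integers in an interval $[y,ye^{1/r})$ with $y\ge r$. In both cases it has $\asymp x/(x\wedge r)$ points. A cell is a product of two such sets, and a line $i+j=\text{const}$ meets it in no more points than its shorter side has. ∎

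*The exponent.* For $z=(i,j)$ and $0<t<i/n$ put

$$\ell=j-1,\quad u=nt,\quad v=n(1-t),\quad\Delta=i-u=v-\ell,$$

and $I=I(z,t):=i\log(i/u)+\ell\log(\ell/v)$, with $0\log0=0$. Then

$$I=\int_0^\Delta s\Big(\frac1{i-s}+\frac1{\ell+s}\Big)ds=\int_0^\Delta(\Delta-s)\Big(\frac1{u+s}+\frac1{v-s}\Big)ds.\tag{2.1}$$

In particular,

$$\tfrac12\Delta^2(1/i+1/v)\le I,\qquad (u\wedge\ell)I\le\Delta^2.\tag{2.2}$$

Regard the two integrals as functions of $(i,\ell,\Delta)$ and of $(u,v,\Delta)$ respectively. Each is homogeneous of degree one, nonincreasing in its first two arguments, and strictly increasing in $\Delta$. Hence, for a second pair $(z',t')$ with $I'\le\gamma I$,

$$(i'\le\gamma i,\ \ell'\le\gamma\ell)\ \text{ or }\ (u'\le\gamma u,\ v'\le\gamma v)\quad\Longrightarrow\quad\Delta'\le\gamma\Delta.\tag{2.3}$$

Let $N_n(t):=\#\{m\le n:U_m\le t\}$ and $\operatorname{logit}t:=\log(t/(1-t))$. Let $t_z(\lambda)$ be the $e^{-\lambda}$-quantile of $U_z$, and put

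$$A_z(\lambda):=\{U_z\le t_z(\lambda)\}=\{N_n(t_z(\lambda))\ge i\}.$$

**LEMMA 2.2.** (i) *If $I\ge1$, then $P(U_z\le t)\asymp e^{-I}(i\wedge j\wedge I)^{-1/2}$.*

(ii) *$h:=(\sqrt i-\sqrt u)^2+(\sqrt v-\sqrt\ell)^2\asymp i\wedge I$.*

(iii) *If $\lambda\ge1$, then $|\operatorname{logit}t_z(\lambda)-\log(i/j)|\le5\lambda$.*

PROOF. (i) By Stirling's formula, $b:=\binom ni(i/n)^i(\ell/n)^\ell\asymp(i\wedge j)^{-1/2}$. With $g(r):=I(z,te^{-r})$, the beta integral gives

$$P(U_z\le t)=ib\int_0^\infty e^{-g(r)}dr.$$

Here $g'(0)=\Delta/(1-t)$ and $0\le g''\le\ell t/(1-t)^2$. By (2.2), $\ell t\le u\wedge\ell\le\Delta^2$, so $g''\le g'(0)^2$. The integral is therefore $\asymp e^{-I}/g'(0)$. Since $i\vee v\asymp n$,

$$P(U_z\le t)\asymp be^{-I}(i\wedge v)/\Delta.$$

We always have $\Delta\le i\wedge v$. If $\Delta\ge(i\wedge v)/2$, then $(i\wedge v)/\Delta\asymp1$, and (2.2) gives $i\wedge j\le9I$. Otherwise $u\asymp i$ and $\ell\asymp v\asymp j$, so $I\asymp\Delta^2/(i\wedge j)\le C(i\wedge j)$. In both cases (i) follows.

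(ii) We have $h\asymp E:=\Delta^2(1/i+1/v)\le2(i\wedge I)$. If $\Delta\ge i/2$, then $E\ge i/4$. Otherwise (2.1) and $s/(\ell+s)\le\Delta/v$ give $I\le E$.

(iii) The variable $\operatorname{logit}U_z$ has the law of $\log(G_i/G_j')$, for independent gamma variables of shapes $i$ and $j$. We have $P(G_i\le\varepsilon i)\le e\varepsilon$ and $P(G_i\ge i/\varepsilon)\le\varepsilon$. So each tail of $\operatorname{logit}U_z-\log(i/j)$ beyond $s$ has probability at most $4e^{-s/2}$. Both sides of $t_z(\lambda)$ carry probability at least $e^{-\lambda}$, which gives (iii). ∎

By (i) and Chernoff's bound, there is an absolute $L_0$ such that for $\lambda\ge L_0$ we have $t_z(\lambda)<i/n$ and, at this point,

$$I=\lambda-\tfrac12\log(i\wedge j\wedge\lambda)+O(1),\qquad\lambda/2\le I\le\lambda.\tag{2.4}$$

The next lemma is a standard maximal correlation bound (compare [7]).

**LEMMA 2.3.** *The counts $N_n(t)$ and $N_{n'}(t')$ have correlation $e^{-w/2}$, where*

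$$w:=|\log(n/n')|+|\operatorname{logit}t-\operatorname{logit}t'|.$$

*If $A$ and $A'$ are events determined by the respective counts, then*

$$\operatorname{Cov}(1_A,1_{A'})\le e^{-w/2}\sqrt{P(A)P(A')}.$$

PROOF. Let $n\le n'$. The standardized indicators $\chi_m,\chi_m'$ of $\{U_m\le t\}$ and $\{U_m\le t'\}$ have correlation $\rho=\exp(-\frac12|\operatorname{logit}t-\operatorname{logit}t'|)$. The variables

$$e_r=\binom nr^{-1/2}\sum_{J\subset\{1,\dots,n\},\,|J|=r}\ \prod_{m\in J}\chi_m,\qquad0\le r\le n,$$

form an orthonormal basis for the functions of $N_n(t)$. Define $e'_r$ likewise. Basis elements of different degrees are orthogonal, and $Ee_re_r'=\rho^r\{\binom nr/\binom{n'}r\}^{1/2}$. This equals $e^{-w/2}$ for $r=1$ and is no larger for $r>1$. The Cauchy–Schwarz inequality finishes the proof. ∎

We now show that a whole cell costs no more than a constant times one of its points.

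**LEMMA 2.4.** *For every cell $Q$ of order $L$,*

$$P\Big(\bigcup_{z\in Q}A_z(L-1)\Big)\le Ce^{-L}.$$

PROOF. We may assume that $L$ exceeds any given absolute constant. Write $t_z=t_z(L-1)$. The subscripts $-$ and $+$ denote minima and maxima over $Q$. There are three kinds of cells.

(1) *$i<L$ is constant on $Q$.* Then $\log(j_+/j_-)\le1/i$, and $t_+$ belongs to the point $(i,j_-)$. The union lies in $B=\{N_{n_+}(t_+)\ge i\}$. By exchangeability,

$$P(N_{n_-}(t_+)\ge i\mid B)\ge\binom{n_-}i\Big/\binom{n_+}i\ge(j_-/j_+)^i\ge e^{-1}.$$

Hence $P(B)\le e^{2-L}$.

(2) *$i\ge L$, and $j<L$ is constant on $Q$.* Then $i_+-i_-\le i_+/L$, and $t_+$ belongs to the point $(i_+,j)$. The union lies in the event $B$ that at most $j-1$ of the first $n_-$ observations exceed $t_+$. Requiring the next $i_+-i_-$ observations to be at most $t_+$ shows that

$$P(B)\,t_+^{\,i_+-i_-}\le e^{1-L}.$$

The variable $-\log U_z$ has the law of $\sum_{m=i}^nE_m/m$, with independent standard exponentials $E_m$. This sum is at most $G_j/i$, where $G_j=\sum_{m=i}^nE_m$. Since $P(G_j\ge y)\le2^je^{-y/2}$, we obtain $i_+\log(1/t_+)\le4L$. Hence $P(B)\le e^{5-L}$.

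(3) *$i,j\ge L$ on $Q$.* Write $x\approx y$ if $x/y=1+O(1/L)$. For any two points of $Q$ we have $i\approx i'$, $\ell\approx\ell'$ and, by (2.4), $I\approx I'$. Thus $\Delta\approx\Delta'$ by (2.3). Since $I\le L-1\le i\wedge\ell$, formula (2.1) gives $u\ge e^{-2}i$ and $v\le4\ell$. It follows that $u\approx u'$ and $v\approx v'$, and so the same holds for $n$, $t$ and $1-t$. By (2.2), $\Delta\ge cL$.

Put

$$i^*:=\Big\lfloor n_+t_++\min_{z\in Q}\Delta_z\frac{1-t_+}{1-t_z}\Big\rfloor,\qquad B:=\{N_{n_+}(t_+)\ge i^*\},$$

and mark the quantities belonging to $B$ by a star. Then $u^*\approx u$ and $v^*\approx v$. Because $\Delta\ge cL$, also $\Delta^*\approx\Delta$. Hence $i^*\approx i$ and $\ell^*\approx\ell$. Now (2.1) can be written as

$$I=\Delta^2\int_0^1s\Big(\frac1{(1-s)i+su}+\frac1{(1-s)\ell+sv}\Big)ds.$$

Therefore $I^*=I+O(1)$, and Lemma 2.2(i) gives $P(B)\le Ce^{-L}$.

Fix $z\in Q$, let $t=t_z$, and condition on $U_1\wedge t,\dots,U_n\wedge t$. Then $N_{n_+}(t_+)$ is a sum of independent Bernoulli variables with mean

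$$n_+t_++(N_n(t)-nt)\frac{1-t_+}{1-t}.$$

By Theorem 2.1, the conditional probability $Y_z$ of $B$ is at least $\frac12$ on $A_z(L-1)$.

We finish with Cairoli's device [3] of applying Doob's inequality twice. The process $Y(t):=P(B\mid U_m\wedge t,\ m\ge1)$ is a martingale in $t$. By independence, $Y_z=E(Y(t_z)\mid U_1,\dots,U_n)$. Hence

$$E\max_QY_z^2\le4E\max_QY(t_z)^2\le16P(B).$$

So the union has probability at most $64P(B)$. ∎

The main estimate says that distant cells overlap little. It must contain no power of $L$ as a factor, since such a factor would carry over into Theorem 1.

**LEMMA 2.5.** *For all $L\in\mathbb N$ and all $z,z'$, with $D=D_L(z,z')$,*

$$P(A_z(L)\cap A_{z'}(L))\le Ce^{-L}\big(e^{-c\sqrt D}+e^{-cL}\big).$$

PROOF. We may assume $L\ge L_0$ and $n\le n'$. Call the two events $A$ and $A'$. Let $R:=D\wedge\mu\le L$, and let $\eta\in(0,1)$ be a small absolute constant, fixed in step (3). Put

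$$t:=t_z(L+\eta R),\qquad t':=t_{z'}(L).$$

In steps (1)–(3), unprimed quantities refer to $(z,t)$ and primed ones to $(z',t')$. The number $w$ is as in Lemma 2.3.

(1) *Conditioning.* Given $U_z=s\ge t$, the first $n$ observations consist, up to order, of $i-1$ uniform points in $[0,s]$, the point $s$, and $\ell$ uniform points in $[s,1]$. They can be coupled to dominate $i$ uniform points in $[0,t]$ and $\ell$ uniform points in $[t,1]$. The event $A'$ is decreasing and symmetric in these observations. Hence

$$P(A\cap A')\le e^{-L}\{e^{-\eta R}+P(A'\mid N_n(t)=i)\}.\tag{2.5}$$

(2) *A likelihood ratio bound.* Let $f$ be the probability density equal to $i/u$ on $[0,t]$ and to $\ell/v$ on $(t,1]$. Put

$$\Lambda=\prod_{m\le n}f(U_m),\qquad S=\sum_{m\le n}\sqrt{f(U_m)},$$

and define $f',\Lambda',S'$ in the same way from $(z',t')$. We have $\Lambda=e^I$ on $\{N_n(t)=i\}$, and $\Lambda'\ge e^{I'}$ on $A'$.

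Let $h_0$ and $h_1$ be the averages of $\sqrt{f'/f}$ over $[0,t]$ and $(t,1]$; the second is not needed if $\ell=0$. Markov's inequality for $\sqrt{\Lambda'/\Lambda}$ gives

$$P(A'\mid N_n(t)=i)\le e^{(I-I')/2}\,h_0^ih_1^\ell\Big(\int\sqrt{f'}\Big)^{n'-n}.$$

By the arithmetic–geometric mean inequality, $h_0^ih_1^\ell\le(\int\sqrt{ff'})^n$. For any two densities on $[0,1]$,

$$\int\sqrt{f_1f_2}=1-\tfrac12\int(\sqrt{f_1}-\sqrt{f_2})^2\le\exp\Big\{-\tfrac12\operatorname{Var}\big(\sqrt{f_1(U_1)}-\sqrt{f_2(U_1)}\big)\Big\}.$$

Apply this to the pairs $(f,f')$ and $(1,f')$. The conditional probability is then at most $\exp\{\frac12(I-I')-\frac12\operatorname{Var}(S-S')\}$.

The sums $S$ and $S'$ are affine functions of the two counts. By Lemma 2.3,

$$\operatorname{Var}(S-S')\ge(1-e^{-w})\max(\operatorname{Var}S,\operatorname{Var}S').$$

By Lemma 2.2(ii),

$$\operatorname{Var}S=n\Big\{1-\Big(\int\sqrt f\Big)^2\Big\}\ge h/2\ge c(i\wedge L),$$

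and likewise for $S'$. Thus

$$P(A'\mid N_n(t)=i)\le\exp\{\tfrac12|I-I'|-c\mu(w\wedge1)\}.\tag{2.6}$$

(3) *Comparison of $w$ with $R$.* The numbers $m=i\wedge j\wedge L=(i\wedge L)\wedge(j\wedge\mu)$ and $m'=i'\wedge j'\wedge L$ lie in $[1,\mu]$ and differ by at most $D$. So $|\log(m/m')|\le\log(1+R)$, and (2.4) gives

$$|I-I'|\le2\eta R+C_\eta,\qquad\mu|\log(I/I')|\le4\eta R+2C_\eta,\tag{2.7}$$

where $C_\eta$ depends only on $\eta$.

Put $\delta:=w+|\log(I/I')|$. We claim that

$$R\le C_1\mu\delta\tag{2.8}$$

for some $C_1\ge1$ not depending on $\eta$. This is clear if $\delta>1$, so let $\delta\le1$.

The ratios $u'/u$, $v'/v$ and $I'/I$ lie in $[e^{-\delta},e^\delta]$. By (2.3) so does $\Delta'/\Delta$, and hence so does $i'/i$. Therefore $|\varphi_L(i)-\varphi_L(i')|\le\mu\delta$.

For the second term of $D$, suppose $j\le j'$; the other case is symmetric. Then

$$j'-j=(v'-v)-(\Delta'-\Delta)\le3\delta v,\qquad v\le2\ell+2h\le C(j\vee\mu).$$

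Since $\varphi_\mu'\le\mu/(j\vee\mu)$ on $[j,\infty)$, we get $\varphi_\mu(j')-\varphi_\mu(j)\le C\mu\delta$. This proves (2.8).

If $\eta\le1/(8C_1)$, then (2.7) and (2.8) give $\mu(w\wedge1)\ge R/(2C_1)-2C_\eta$. The exponent in (2.6) is then at most $\eta R-c_2R+C'_\eta$, with $c_2>0$ independent of $\eta$. Fix $\eta$ so that also $\eta\le c_2/2$. By (2.5),

$$P(A\cap A')\le Ce^{-L}e^{-\eta R}.\tag{2.9}$$

(4) *Long distances.* If $\mu\ge\sqrt D\wedge L$, then $R\ge(\sqrt D\wedge L)-1$, and (2.9) proves the lemma.

Otherwise $\mu=i\vee i'<\sqrt D$, and $D\le\mu+\mu|\log(j/j')|$. Since $j\le n\le\mu j$ and $j'\le n'\le\mu j'$,

$$|\log(n/n')|\ge\sqrt D-1-\log\sqrt D\ge\tfrac12\sqrt D-1.$$

Lemma 2.3, applied to $A$ and $A'$, now gives $P(A\cap A')\le e^{-2L}+Ce^{-L}e^{-\sqrt D/4}$. ∎

**PROOF OF THEOREM 1.** The two-sided level lies between the maximum and the sum of the one-sided levels. By reflection it suffices to treat $b_z\equiv1$.

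(1) *Upper bound.* Let $M_L^*\le M_L(p)$ be the number of cells of order $L$ that contain a point with $L_z=L$. Since $p_z\le e^{1-L_z}$, Lemma 2.4 gives

$$\alpha\le C\sum_Le^{-L}M_L^*\le C\Psi(p).\tag{2.10}$$

(2) *A counting variable.* For each $L$ choose a finite set $Z_L\subset\{z:p_z\ge e^{-L}\}$ with at most one point in each cell of order $L$. Let all but finitely many $Z_L$ be empty, and put

$$W:=\sum_L\sum_{z\in Z_L}1_{A_z(L)}.$$

Then $\alpha\ge P(W>0)$. The supremum of $EW$ over all such choices is $\Psi(p)$.

(3) *Covariances.* We claim that for all $z$ and all $L\le L'$,

$$\sum_{z'\in Z_{L'}}\operatorname{Cov}^+(1_{A_z(L)},1_{A_{z'}(L')})\le Ce^{-(L+L')/2}(L'/L)^4,\tag{2.11}$$

where $\operatorname{Cov}^+$ is the positive part of the covariance. By Lemma 2.1(i), at most $(4L's+2)^2$ points of $Z_{L'}$ satisfy $d(z,z')\le s$.

First consider the points with $d(z,z')>20L'$. Let $w$ belong to the two counts that define the events. By Lemma 2.2(iii),

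$$d(z,z')\le|\log(n/n')|+|\log(i/j)-\log(i'/j')|\le w+10L'.$$

Hence $w\ge d/2$, and Lemma 2.3 bounds the covariance by $e^{-(L+L')/2}e^{-d/4}$. These points contribute at most

$$e^{-(L+L')/2}\sum_{s\ge20L'}(4L'(s+1)+2)^2e^{-s/4}\le Ce^{-(L+L')/2}.$$

There remain at most $CL'^4$ points. For each of them, the covariance is at most $e^{-L'}$ and also at most $P(A_z(L)\cap A_{z'}(L))$. Taking the geometric mean and using Lemma 2.5 bounds it by

$$Ce^{-(L+L')/2}\big(e^{-c\sqrt{D_L(z,z')}}+e^{-cL}\big).$$

By Lemma 2.1(i) and (ii), the first term in brackets sums to at most $C(L'/L)^2$. The second sums to at most $CL'^4e^{-cL}\le C(L'/L)^4$. This proves (2.11).

(4) *Conclusion.* Since $L'/L\le1+L'-L$, the right side of (2.11) sums over $L'\ge L$ to at most $Ce^{-L}$. Hence $\operatorname{Var}W\le C\,EW$, and

$$\alpha\ge\frac{(EW)^2}{EW^2}\ge\frac{EW}{C+EW}.$$

Let $EW$ increase to $\Psi(p)$. ∎

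**PROOF OF THEOREM 2.** Let $\Psi^{(N)}$ be the value of $\Psi$ after all constraints with $n<N$ are removed.

Suppose $\Psi<\infty$. Cells are finite, so for each $L$ only finitely many local levels are at least $e^{-L}$. Thus $\Psi^{(N)}\to0$ by dominated convergence. By Theorem 1, the probability of a failure at some $n\ge N$ tends to $0$.

Suppose $\Psi=\infty$. Finitely many constraints contribute only a finite amount, so $\Psi^{(N)}=\infty$ for all $N$. By Theorem 1, for every $N$ there is almost surely a failure at some $n\ge N$. ∎

**PROOF OF COROLLARY 1.** By Lemma 2.1(iii), the points with $L_z=L$ in one cell of order $L$ contribute at most $Ce^{-L}$ to $\Sigma$, and likewise to $\Sigma_n$. Both sums are therefore at most $C\Psi$, and (1.4) follows from (1.3).

For (a), spread the mass $e^{-L}$ of each cell counted in (2.10) evenly over that cell. A point $z'$ receives at most $Ce^{-L}\omega(z',L)$ from order $L$. It receives nothing from that order unless $e^{-L}\le Kp_{z'}$. Moreover,

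$$\omega(z',L)\le\max\{1,(L/L_{z'})^2\}\,\omega(z',L_{z'}).$$

So $z'$ receives at most $CKp_{z'}\,\omega(z',L_{z'})$ in all, which proves (a).

For (b), choose one $z$ with $L_z=L$ in each counted cell, and spread the mass over the interval of ranks named in (b). That interval has at least $c/\omega_0(z,L)$ points. Each of them satisfies $D_L(z,z')\le2$ and $\omega_0(z',L)\asymp\omega_0(z,L)$. By Lemma 2.1(i), a point lies in at most $36$ such intervals of order $L$. The argument for (a) now applies with $\omega_0$ in place of $\omega$. ∎

**PROOF OF COROLLARY 2.** (a) We prove slightly more. Let $p_z=\pi_n$ on a set that contains all but finitely many $z$ with $i\wedge j\ge\sqrt n$, and let $p_z=0$ elsewhere. We show that $\Psi(p)$ and (1.5) converge together. If $\pi_n\not\to0$, both diverge.

Otherwise let $n_L$ be the last $n$ with $\pi_n\ge e^{-L}$, which exists for large $L$. Then $M_L(p)\le CL^2(1+\log n_L)^2$. If $n_L\ge CL^2$, counting the cells that meet $[\sqrt{n_L},n_L/2]^2$ gives $M_L(p)\ge cL^2\log^2n_L$. The remaining orders contribute a finite amount in any case. So $\Psi(p)<\infty$ if and only if

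$$\sum_Le^{-L}L^2\sum_{n\le n_L}\frac{\log n}n<\infty.$$

Interchanging the sums gives (1.5), and Theorem 2 applies.

(b) First suppose $c_n\le(\log n)^{1/6}$ for large $n$. The contour has $\Delta=c_n\sqrt{i\ell/n}$ with $i\wedge\ell\ge\log n$. By (2.1),

$$I=\tfrac12c_n^2\{1+O(c_n/\sqrt{\log n})\}=\tfrac12c_n^2+O(1).$$

Lemma 2.2(i) gives $p_z\asymp c_n^{-1}e^{-c_n^2/2}$ for large $n$. Since $\Psi$ is monotone in $p$, the statement proved in (a) yields the criterion (1.6).

In particular, $\hat V_n^\circ\le(\log n)^{1/6}$ eventually, almost surely. Replacing a general $c_n$ by $c_n\wedge(\log n)^{1/6}$ therefore changes neither the probability in question nor the convergence of (1.6). ∎

**PROOF OF COROLLARY 3.** Since $\alpha<1$, we have $\Psi<\infty$ and $\Psi^{(N)}\to0$. Given $\varepsilon'>0$, choose $N_1<N_2<\cdots$ with $\Psi^{(N_s)}\le\varepsilon'e^{-2s}$. Put $K_n=1$ for $n<N_1$, and $K_n=e^s$ for $N_s\le n<N_{s+1}$. For small $\varepsilon'$, Theorem 1 ensures $K_np_z\le1$.

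By Lemma 2.1(ii), multiplying an array of local levels by $e^s$ multiplies its series (1.2) by at most $4e^s$. The new constraints with $n\ge N_1$ therefore fail with probability at most $C\sum_se^s\Psi^{(N_s)}\le C\varepsilon'$. Those with $n<N_1$ fail with probability at most $\alpha$. ∎

**PROOF OF THEOREM 3.** We apply the method of mixtures of Robbins and Siegmund [22] to the reverse martingale used by Reeve [21]. The power weight is borrowed from the treatment of square root boundaries for Brownian motion; compare Shepp [24].

(1) Let $H(a,k)$ be the integral in (1.7). For $k\ge1$ it is continuous and strictly increasing in $a$, tends to $-\infty$ as $a\downarrow0$, and is positive at $a=1$. It is also strictly decreasing in $k$. So the roots $a_k=a_{k,n}$ exist, are unique, and satisfy $a_1<\dots<a_n$.

(2) Let $t'<t$. Given the counts $N_n(s)$ for $s\ge t$, the count $N_n(t')$ is binomial with parameters $N_n(t)$ and $t'/t$. Thus $(1+y/t)^{N_n(t)}$ is a martingale as $t$ decreases, and so is $H(t,N_n(t))$.

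Observe the latter at the times $1,a_n,\dots,a_1$. Stop at the first $a_k$ with $N_n(a_k)\ge k$, or at $a_1$ if there is none. In the first case $N_n(a_k)=k$, because either $k=n$ or $N_n(a_{k+1})\le k$. The stopped value is then exactly $0$. The second case is the event in (1.8), and there $N_n(a_1)=0$. By optional stopping, this event has probability $H(1,n)/H(a_1,0)$.

Integration by parts gives

$$\int_0^\infty\{1-(1+y)^{-b}\}\frac{dy}{y^{1+\theta}}=\frac{\Gamma(1-\theta)\Gamma(b+\theta)}{\theta\,\Gamma(b)}.$$

Taking $b=1$ and $b=n+1$ proves (1.8).

(3) Fix a real number $c$. Put $\sigma^2=k(n-k)/n$ and $t=(k-c\sigma)/n$. The substitution $y=st/\sigma$ shows that $H(t,k)$ is a positive multiple of $\int_0^\infty(1-e^{g(s)})s^{-1-\theta}ds$, where $g(0)=0$ and

$$g'(s)=\frac{c-t/\sigma-\kappa s}{(1+s/\sigma)(1+st/\sigma)},\qquad\kappa=\frac{t(n+1-k)}{\sigma^2}.$$

As $k\wedge(n-k)\to\infty$, we have $\sigma\to\infty$ and $\kappa\to1$, so $g(s)\to cs-s^2/2$. Along this limit, $g$ is uniformly bounded above, and $|g(s)|/s$ is uniformly bounded on $(0,1]$. By dominated convergence the integral tends to

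$$J(c):=\int_0^\infty(1-e^{cs-s^2/2})s^{-1-\theta}ds.$$

The function $J$ is continuous and strictly decreasing, with $J(0)>0$ and $J(\infty)=-\infty$. So eventually $a_k<t$ if $c<c(\theta)$, and $a_k>t$ if $c>c(\theta)$. This proves (1.9). ∎
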